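# Factorized but Entangled: Lipschitz Latent Transitions Need About $\varepsilon^{-2d}$ Random Gaussian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-iLaD (Ye et al., 2026) identifies a latent state $\mathbf z_t\in\mathbb R^m$, a Gaussian environment variable $\mathbf c\in\mathbb R^d$ and a transition $\mathcal F(\mathbf z_{t-1};\mathbf c)$ from $2d+1$ environments. It does not prescribe how $\mathbf c$ modulates $\mathcal F$, but its proof needs the transition law to factorize in every environment. We determine how much freedom this leaves.

Call a transition *block-wise* if each coordinate of $\mathbf c$ affects at most one coordinate of the next state. Let $2\le m\le d$, and draw $M$ environments independently from a bounded density on a fixed box of means and variances. With high probability, the largest $L^2$ distance from an exactly factorized 1-Lipschitz transition to the block-wise ones is of order $M^{-1/(2d)}$, up to a factor $\sqrt{\log M}$. Accuracy $\varepsilon$ therefore takes about $\varepsilon^{-2d}$ environments, whereas $2d+1$ suffice if the transition is injective in $\mathbf c$.

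For $d>m\ge2$ and every finite family of environments satisfying the rank condition of Meta-iLaD, we also construct a smooth autonomous ODE, started in a cube, that satisfies all of its identifiability hypotheses. Each state coordinate of this ODE is modulated by every direction of $\mathbf c$.

## 1. Introduction

A latent dynamics model explains observations $\mathbf x_t$ through a state $\mathbf z_t=\mathcal F(\mathbf z_{t-1};\mathbf c)$, where the law of $\mathbf c$ depends on an environment $u$. A standard route to identifying $\mathbf z_t$ assumes that its coordinates are independent given $\mathbf z_{t-1}$ and $u$. When all randomness in a transition comes from $\mathbf c$, this assumption constrains $\mathcal F$ itself. We ask how strong the constraint is.

**Dimension-wise modulation:** Hızlı et al. (2025) obtain factorization by design. Each coordinate of the transition receives its own independent scalar input. Giving each coordinate its own block of inputs works equally well.

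**General modulation:** Ye et al. (2026) remove the restrictions on the dimension of $\mathbf c$ and on how it enters $\mathcal F$. The proof of their Theorem 2 still uses factorization. This raises two questions. Do their hypotheses admit any system that is not block-wise? If so, how far from block-wise can it be as environments accumulate?

**Contribution:**

- **A lower bound.** For $2\le m\le d$ and $M$ random Gaussian environments from a fixed box, with high probability some smooth 1-Lipschitz transition is exactly factorized in all of them and has distance at least of order $M^{-1/(2d)}/\sqrt{\log M}$ from every block-wise map (Theorem 1).
- **A nearly matching upper bound.** In the same setting, every 1-Lipschitz transition whose coordinates are merely uncorrelated in each environment is within $O(M^{-1/(2d)})$ of a block-wise map (Theorem 2).
- **An example within the hypotheses of Meta-iLaD.** With one surplus dimension, $d=m+1\ge3$, no finite number of environments forces block-wise modulation, even under injectivity of trajectories and sufficient variability (Theorem 3).

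## 2. Related Works

### 2.1 Numbers of Environments in Identifiable Models

Conditions involving $2d+1$ environments come from nonlinear ICA (Hyvärinen et al., 2019; Khemakhem et al., 2020; Sorrenson et al., 2020). Yao et al. (2022), Hızlı et al. (2025) and Ye et al. (2026) use such conditions for latent dynamics. Recent work lowers the count under further structure. Montagna and Locatello (2026) use two auxiliary environments for invertible acyclic causal models. Lee et al. (2026) use logarithmically many interventions in a linear model.

**Position of our work.** These results concern maps from which the independent sources can be recovered. One transition of Meta-iLaD need not determine $\mathbf c$. We bound, from both sides, the number of environments needed without that property. We know of no earlier bound of this kind.

### 2.2 Independent Functions of Independent Variables

Kagan, Linnik and Rao (1973) asked when independent polynomials of one Gaussian vector depend on orthogonal sets of variables. Üstünel and Zakai (1989) and Malicet et al. (2016) treat classes built from Wiener chaos. Miklau and Suciu (2007) show that Boolean functions independent under every product measure use disjoint variables. In the other direction, any finite family of atomless laws admits finite partitions whose probabilities are the same under all the laws (Dvoretzky et al., 1951).

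**Position of our work.** We study finitely many Gaussian laws and control the Lipschitz constant. Our construction starts from two known ideas: a Gaussian is nearly uniform modulo a fine lattice (Micciancio and Regev, 2007), and a uniform phase hides whatever is added to it (Shannon, 1949). The new step makes the phase exactly uniform in $M$ environments at once, at nearly the lowest possible frequency.

## 3. Entangled Latent Dynamics via Hidden Phases

In environment $u$, let $\mathbf c\sim p_u=\mathcal N(\mu_u,\operatorname{diag}s_u)$. The initial state $\mathbf z_0$ has a fixed law and is independent of $\mathbf c$. The hypotheses of Ye et al. that involve the dynamics or the environments are as follows.

- **(H1)** The map $(\mathbf z_0,\mathbf c)\mapsto\mathbf z_{0:T}$ is injective.
- **(H2)** With $\lambda(u)=(\mu_{u,j}/s_{u,j},-1/(2s_{u,j}))_{j\le d}$, some $2d+1$ environments make the vectors $\lambda(u_r)-\lambda(u_0)$, $1\le r\le2d$, linearly independent.
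- **(H3)** $p(\mathbf z_t\mid\mathbf z_{t-1},u)=\prod_i p(z_{i,t}\mid\mathbf z_{t-1},u)$.
- **(H4)** Let $\eta_{it}(u)=\log p(z_{i,t}\mid\mathbf z_{t-1},u)$ and $V(u)=(\partial\eta_{it}(u),\partial^2\eta_{it}(u))_{i\le m}$, with derivatives in $z_{i,t}$. Some $2m+1$ environments make the vectors $V(u_r)-V(u_0)$, $1\le r\le 2m$, linearly independent at every state.

Their other hypotheses concern the emission map, the observation noise and the Gaussian sufficient statistics, and do not restrict $\mathcal F$.

At $t=1$, (H3) says that $G=\mathcal F(\mathbf z_0;\cdot)$ has independent coordinates under each $p_u$. We call such a map $G:\mathbb R^d\to\mathbb R^m$ *factorized*. We call it $L$-Lipschitz if each coordinate is.

**Random environments:** We say the environments are *random* if the parameters $\theta_u=(\mu_u,s_u)$, $u=1,\dots,M$, are i.i.d. from a law $\pi$ with bounded density on
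$$K=[-1,1]^d\times[3/4,5/4]^d .$$
Throughout, $M\ge2$. Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $d,m,\pi$ and may change between occurrences.

### 3.1 Construction of a Hidden Phase

The phase $Nc_d \bmod 2\pi$ is uniform up to an error of order $e^{-\kappa N^2}$. We remove the error exactly by bending the level sets of $c_d$ slightly. For $M$ random environments, solving for this correction amplifies the error by at most $\exp(CM^{1/d}\log M)$. Hence $N^2$ of order $M^{1/d}\log M$ is enough.

Let $\Psi(\mathbf c)\approx Nc_d$ be the corrected phase, and put
$$A(\mathbf c)=\cos\Big(\Psi(\mathbf c)+\sum_{j<d}\cos Nc_j\Big).\tag{1}$$
As a function, $A$ depends on every direction of $\mathbf c$. As a random variable, it is independent of $(Nc_j\bmod2\pi)_{j<d}$ in every one of the environments.

### 3.2 Entanglement Theory

Let $\gamma=\mathcal N(0,I_d)$, and let $\|\cdot\|$ denote the norm of $L^2(\gamma)$.

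**Definition 1:** *A map $H:\mathbb R^d\to\mathbb R^m$ is block-wise if there are disjoint, possibly empty, sets $J_1,\dots,J_m$ such that $H_i$ depends only on $(c_j)_{j\in J_i}$. The entanglement of $G$ is*
$$\operatorname{Ent}(G)=\inf_{H\text{ block-wise}}\ \max_i\|G_i-H_i\|.$$

If $G$ is injective and factorized, (H2) gives $\operatorname{Ent}(G)=0$ by the usual nonlinear ICA argument. Log-likelihood ratios are sums of functions of single outputs, hence so are $c_j$ and $c_j^2$. This forces each $c_j$ to be a function of one output, and independence then makes $G$ block-wise. Without injectivity the answer is different.

#### 3.2.1 Number of Environments

**Theorem 1 (Lower bound):** *Let $2\le m\le d$, and take $M$ random environments. With probability at least $1-C/M$, there is a smooth 1-Lipschitz map $G$ with nonconstant coordinates that is factorized in all $M$ environments and satisfies*
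$$\operatorname{Ent}(G)\ge\frac{\kappa\,M^{-1/(2d)}}{\sqrt{\log M}}.$$
*The bound remains true if $H$ in Definition 1 need only be block-wise after an invertible linear change of $\mathbf c$.*

**Theorem 2 (Upper bound):** *Take $M$ random environments. With probability at least $1-Ce^{-\kappa M}$, every 1-Lipschitz map $G$ whose coordinates are pairwise uncorrelated in all $M$ environments satisfies*
$$\operatorname{Ent}(G)\le C\,M^{-1/(2d)}.$$

Solving the two bounds for $M$ gives the following.

**Corollary 1:** *Let $2\le m\le d$ and $0<\varepsilon<1/2$. With the probabilities above, $M\ge C\varepsilon^{-2d}$ random environments force $\operatorname{Ent}(G)\le\varepsilon$ for all factorized 1-Lipschitz $G$, and $M\le\kappa\,\varepsilon^{-2d}/\log^d(1/\varepsilon)$ do not.*

#### 3.2.2 Identifiable Dynamics with General Modulation

**Theorem 3:** *Let $d>m\ge2$, and take any finite family of environments satisfying (H2). There are a smooth autonomous ODE $\dot{\mathbf z}=\mathbf f(\mathbf z;\mathbf c)$ on $\mathbb R^m$, with time-one map $\mathcal F$, and an initial density on $(0,1)^m$ with the following properties.*

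1. *The state $\mathbf z_t$ lies in $Q_t=(2t,2t+1)^m$, and its transition density is smooth and positive on $Q_{t-1}\times Q_t$.*
2. *(H1) holds on $Q_0\times\mathbb R^d$ for $T\ge2d-1$. (H3) and (H4) hold throughout $Q_{t-1}\times Q_t$ for every $t\ge1$.*
3. *For every $i$ and every $\mathbf z\in Q_{2i-2}$, there is no nonzero direction along which $\mathcal F_i(\mathbf z;\cdot)$ is constant.*

*For $M$ random environments, with probability at least $1-C/M$, the system can also be chosen as follows. After component-wise changes of the state coordinates, its first transition is $\mathbf y_1=\mathbf y_0+G(\mathbf c)$, where $G$ is 2-Lipschitz and*
$$\operatorname{Ent}(G)\ge\frac{\kappa\,M^{-1/(2(d-m))}}{\sqrt{\log M}}.$$

The three theorems are proved in Appendix A.

## 4. Implications for Meta-iLaD

**Finitely many environments:** Theorem 3 shows that the hypotheses of Meta-iLaD do cover systems that are not block-wise. Theorem 2 limits this gain. With many random environments, the first transition of a Lipschitz system satisfying (H3) is close to one in which every state coordinate has private inputs.

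**A continuum of contexts:** A few-shot encoder may produce a set of parameters $(\mu,s)$ of positive Lebesgue measure. This limiting case is elementary. Suppose a measurable $G$ is factorized on such a set, and apply identity (5) below to $\arctan G_i$ and $\arctan G_l$. Their covariance is analytic in $(\mu,s)$, so it vanishes identically, and so does one of the two analytic factors in (5). Gaussian convolution is injective, so one of $G_i,G_l$ ignores $c_j$. Thus $G$ is block-wise almost everywhere.

**Non-invertible encoders:** Theorems 1 and 2 apply equally to learned features of Gaussian sources. Rescale the features in Theorem 1 to unit variance under $\gamma$. They are then exactly independent in every training environment, have entanglement bounded below by a constant, and have Lipschitz constant $O(M^{1/(2d)}\sqrt{\log M})$.

## 5. Conclusion and Discussions

Factorization across random Gaussian environments drives Lipschitz transitions toward block-wise modulation at the rate $M^{-1/(2d)}$, up to a logarithmic factor. When $d>m\ge2$, no finite family forces exact block-wise modulation, even under all the hypotheses of Meta-iLaD. These results delimit the scope of its identifiability theorems and do not contradict them.

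**Limitations:** A factor $\sqrt{\log M}$ separates Theorems 1 and 2, and their constants depend on $d$. The rates concern i.i.d. environments from a fixed box; deliberately designed environments may do better. The maps in Theorem 1 are not required to satisfy (H1) or (H4). With those hypotheses added, we only place the exponent of $1/\varepsilon$ between $2(d-m)$ and $2d$.

## Appendix A. Proof of Entanglement Theory

### A.1 Proof of Theorem 1

We state the first two lemmas on $\mathbb R^k$, since Theorem 3 uses them with $k=d-m$.

**Definition 2:** *A dual system of size $B$ for densities $p_1,\dots,p_M$ on $\mathbb R^k$ consists of real functions $\varphi_1,\dots,\varphi_M$ with $\int\varphi_vp_u=\mathbf 1_{u=v}$. Each $\varphi_v$ must be a finite sum $\sum_\xi a_\xi e^{\mathrm i\xi\cdot w}$ with $\xi\in[-1,1]^k$ and $\sum|a_\xi|\le B$.*

Necessarily $B\ge1$. It suffices to find complex $\varphi_v$ and take real parts.

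**Lemma 1:** *Every finite family of distinct Gaussian densities has a dual system. For $M$ random environments and any fixed $k\ge1$ coordinates, with probability at least $1-C/M$ the marginal densities have a dual system with $\log B\le CM^{1/k}\log M$.*

**Proof:** Distinct Gaussians are linearly independent. Their characteristic functions are entire, so they remain linearly independent on $[-1,1]^k$. Some $M$ frequencies in this cube therefore give an invertible evaluation matrix. This proves the first claim.

For the second, let $n=\lceil M^{1/k}\rceil$. Fix $u$ and condition on the other environments. Since $(n+1)^k>M-1$, there is a function
$$\varphi(w)=\sum_{\alpha\in\{0,\dots,n\}^k}a_\alpha e^{\mathrm i\alpha\cdot w/n},\qquad\max_\alpha|a_\alpha|=1,$$
that integrates to zero against the other $M-1$ densities. For fixed $s_u$, the integral $\int\varphi p_u$ is a polynomial in the variables $z_j=e^{\mathrm i\mu_{u,j}/n}$, of degree at most $n$ in each. Its coefficients are $a_\alpha\exp(-\sum_js_{u,j}\alpha_j^2/(2n^2))$, and one has modulus at least $e^{-k}$.

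Consider a one-variable polynomial $q(z)=b\prod(z-r_l)$ of degree at most $n$ with a coefficient of modulus at least $a$. Then $|b|\prod\max(1,|r_l|)\ge2^{-n}a$. For $|z|=1$ we also have
$$\frac{|z-r|}{\max(1,|r|)}\ge\frac12\min(1,|z-r|).$$
Hence $|q(z)|\ge a(\tau/4)^n$ if $z$ is at distance at least $\tau\le1$ from every root. For $z=e^{\mathrm i\mu/n}$, this excludes a set of $\mu\in[-1,1]$ of length at most $Cn^2\tau$.

Apply this to $z_1,\dots,z_k$ in turn, each time following a large coefficient. We obtain
$$\Big|\int\varphi p_u\Big|\ge e^{-k}(\tau/4)^{nk}$$
outside a set of means of volume at most $Cn^2\tau$. Take $\tau=M^{-4}$. Since $n\le M$ and $\pi$ has bounded density, a union bound over $u$ gives failure probability at most $C/M$. Dividing $\varphi$ by $\int\varphi p_u$ gives $B\le(n+1)^ke^k(4M^4)^{nk}$. ∎

**Lemma 2 (Exactly uniform phase):** *Let $p_1,\dots,p_M$ be diagonal Gaussian densities on $\mathbb R^k$ with a dual system of size $B$. Suppose $N^2\ge C_0\log(2MB)$, where $C_0$ depends only on $k$ and on positive upper and lower bounds for the variances. Then there is a smooth $\Psi:\mathbb R^k\to\mathbb R$ with*
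$$|\Psi(w)-Nw_k|\le1/N,\qquad|\nabla\Psi|\le2N,$$
*such that under every $p_u$, the phase $\Psi\bmod2\pi$ is uniform and independent of $(Nw_j\bmod2\pi)_{j<k}$.*

**Proof:** Constants in this proof have the same dependence as $C_0$, and we may assume $N\ge2$. Let $\Gamma=(2\pi/N)\mathbb Z^k$. For a Schwartz function $g$, Poisson summation gives
$$\mathcal Pg(y):=(2\pi/N)^k\sum_{l\in\Gamma}g(y+l)=\sum_{\nu\in\mathbb Z^k}\hat g(N\nu)e^{\mathrm iN\nu\cdot y},$$
where $\hat g(\xi)=\int g(w)e^{-\mathrm i\xi\cdot w}dw$.

*Step 1: reduction to $M$ equations.* We seek a diffeomorphism $w=y+\zeta(y)\mathbf e_k$, and will set $\Psi(w)=Ny_k$. Under $p_u$, the density of $y$ is
$$q_u(y)=p_u(y)+\partial_k\int_0^{\zeta(y)}p_u(y+t\mathbf e_k)\,dt.$$
The density of $y\bmod\Gamma$ relative to the uniform law is $\mathcal Pq_u$. It suffices to make this independent of $y_k$.

Define the real periodic function
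$$r_u(y)=\sum_{\nu:\ \nu_k\ne0}\frac{\hat p_u(N\nu)}{\mathrm iN\nu_k}e^{\mathrm iN\nu\cdot y}.$$
Then $\mathcal Pp_u-\partial_kr_u$ is independent of $y_k$. For $a\in\mathbb R^M$ put
$$S_u(y,a)=\mathcal P\Big[\int_0^{a\cdot\varphi(\cdot)}p_u(\cdot+t\mathbf e_k)\,dt\Big](y).$$
Suppose a smooth $\Gamma$-periodic function $a(y)$ solves
$$S_u(y,a(y))=-r_u(y),\qquad u=1,\dots,M.\tag{2}$$
Then $\zeta(y)=a(y)\cdot\varphi(y)$ gives $\mathcal Pq_u=\mathcal Pp_u-\partial_kr_u$, as required.

*Step 2: estimates.* We have $S(y,0)=0$. The transforms $\hat p_u$ have Gaussian decay, and the frequencies of $\varphi_v$ lie in $[-1,1]^k$. Therefore
$$|r_u|+|\nabla r_u|\le Ce^{-\kappa N^2},\qquad
\partial_{a_v}S_u(y,0)=\mathcal P(\varphi_vp_u)(y)=\mathbf 1_{u=v}+O(Be^{-\kappa N^2}).$$
The normalized lattice sums of $\sup_{|t|\le1}(p_u+|\nabla p_u|)(\cdot+t\mathbf e_k)$ are bounded by $C$. Also $|\varphi_v|\le B$ and $|\nabla\varphi_v|\le\sqrt kB$. So whenever $MB|a|_\infty\le1$,
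$$|\partial_{a_v}\partial_{a_{v'}}S_u|\le CB^2,\qquad|\nabla_yS_u|\le CMB|a|_\infty.$$

*Step 3: solving (2).* Take $\rho=(C_1M^2B^2)^{-1}$ with $C_1$ large, and then take $C_0$ large. On the cube $|a|_\infty\le\rho$ we get $\|\partial_aS-I\|_{\infty\to\infty}\le1/2$. We also get $|r|_\infty\le\rho/2$.

For each $y$, the map $a\mapsto a-S(y,a)-r(y)$ is thus a contraction of this cube. Its fixed point solves (2) and satisfies $|a(y)|_\infty\le2|r(y)|_\infty$. It is periodic by uniqueness and smooth by the implicit function theorem.

Differentiating (2) gives $|\nabla a_v|\le CMBe^{-\kappa N^2}$. Consequently
$$|\zeta|+|\nabla\zeta|\le CM^2B^2e^{-\kappa N^2}\le N^{-2}\le\tfrac14$$
for large $C_0$. So $y\mapsto y+\zeta(y)\mathbf e_k$ is a diffeomorphism, and both bounds on $\Psi$ follow. ∎

**Lemma 3:** *Let $A$ be given by (1), with $|\Psi-Nc_d|\le1/N$, and let $\delta=1/(3dN)$. Let $g$ be either $\delta A$ or $c_i+\delta e^{-c_i^2}A$. If $N$ is large enough in terms of $d$, then $\|g-h\|\ge\kappa\delta$ for every $h\in L^2(\gamma)$ that is constant along some nonzero direction. Here $\kappa$ depends only on $d$.*

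**Proof:** We have $A(\mathbf c)=W(N\mathbf c)+O(1/N)$, where $W(x)=\cos(x_d+\sum_{j<d}\cos x_j)$. For $\nu_d=1$, the Fourier coefficient of $W$ is
$$W_\nu=\tfrac12\prod_{j<d}\mathrm i^{\nu_j}J_{\nu_j}(1),$$
where $J_n$ is the Bessel function. As $J_0(1)$ and $J_1(1)$ are nonzero, $W_\nu\ne0$ for $\nu=\mathbf e_d$ and for $\nu=\mathbf e_d+\mathbf e_j$, $j<d$.

These vectors form a basis. If $h$ is constant along the unit vector $v$, one of them therefore satisfies $|\nu\cdot v|\ge\kappa$. Put $\psi=e^{-\mathrm iN\nu\cdot\mathbf c}$. We may assume $\|g-h\|\le1$, so that $\|h\|\le3$. Integrating first along $v$ gives
$$|\mathbb E_\gamma h\psi|\le3e^{-\kappa N^2}.$$

Let $\chi$ be $1$ or $e^{-c_i^2}$, according to the choice of $g$. The Fourier series of $W$ converges absolutely, and $\mathbb E_\gamma c_i\psi=o(\delta)$. Hence, as $N\to\infty$,
$$\mathbb E_\gamma g\psi=\delta\big(W_\nu\,\mathbb E_\gamma\chi+o(1)\big).$$
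The claim follows from $\|g-h\|\ge|\mathbb E_\gamma(g-h)\psi|$. ∎

**Proof of Theorem 1:** We may assume $M$ is large. Apply Lemmas 1 and 2 with $k=d$ and $N=C(M^{1/d}\log M)^{1/2}$. With $\delta=1/(3dN)$, define
$$G_1=\delta A,\qquad G_i=\delta\cos Nc_{i-1}\quad(2\le i\le m).$$
Since $|\nabla A|\le3dN$, the map $G$ is 1-Lipschitz.

In each environment, the argument of the outer cosine in (1) is uniform modulo $2\pi$ given $(Nc_j\bmod2\pi)_{j<d}$. So $A$ is independent of these phases. They are mutually independent, so $G$ is factorized.

Let $H$ be block-wise, possibly after an invertible linear change of $\mathbf c$. Either $H_1$ is constant along a nonzero direction, or $H_2$ is constant. In the first case Lemma 3 gives $\|G_1-H_1\|\ge\kappa\delta$. In the second, $\|G_2-H_2\|\ge\delta/2$ for large $N$. ∎

### A.2 Proof of Theorem 2

Define the complex polydiscs
$$\Omega=\{|\mu_j|<2,\ |s_j-1|<\tfrac12\},\qquad K'=\{|\mu_j|\le\tfrac32,\ |s_j-1|\le\tfrac13\}.$$
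The next lemma is a standard form of propagation of smallness (cf. Vessella, 1999).

**Lemma 4:** *For each $\beta>0$ there is $\kappa>0$ with the following property. If $U$ is holomorphic on $\Omega$, $|U|\le1$, and $|U|\le\tau\le1$ on a subset of $K$ of volume at least $\beta$, then $|U|\le\tau^\kappa$ on $K'$.*

**Proof:** First consider one variable. Let $E$ be the compact subset of the real interval on which $|U|\le\tau$. Let $P$ be the Green potential, in the disc, of Lebesgue measure on $E$. It is continuous, harmonic off $E$, zero on the boundary, and at most a constant $C$ independent of $E$. On the smaller disc it is at least a constant multiple of $|E|$. The maximum principle gives $\log|U|\le(P/C)\log\tau$, which proves the one-variable claim.

In several variables, Fubini's theorem gives a set of values of the remaining variables, of volume bounded below, whose sections in the first variable have length bounded below. Apply the one-variable claim to these sections. Then fix the first variable anywhere in its smaller disc and use induction. ∎

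**Proof of Theorem 2:** We may assume $M$ is large and $G(0)=0$. Then all $\|G_i\|$ and $\|G_iG_l\|$ are at most $C$.

*Step 1: Hermite expansion.* Write $f=\sum_\alpha f_\alpha h_\alpha$ in the orthonormal Hermite basis of $L^2(\gamma)$. For $\theta=(\mu,s)\in K$ put
$$U_f(\theta)=\mathbb E_\theta f=\sum_\alpha f_\alpha E_\alpha(\theta),\qquad E_\alpha(\theta)=\mathbb E_\theta h_\alpha.$$
The expansion is valid because the density of $\mathcal N(\mu,\operatorname{diag}s)$ relative to $\gamma$ lies in $L^2(\gamma)$. In one dimension,
$$\sum_a\frac{E_a(\mu,s)}{\sqrt{a!}}\,t^a=e^{t\mu+t^2(s-1)/2}.$$
Cauchy's estimate on $|t|=\sqrt a$ gives, on $\Omega$,
$$|E_a|\le\sqrt{a!}\,a^{-a/2}e^{2\sqrt a+a/4}\le Ce^{-a/5}.$$
Thus $U_f$ extends holomorphically to $\Omega$. If $U_f^n$ is its truncation to $|\alpha|\le n$, then
$$|U_f|\le C\|f\|,\qquad|U_f-U_f^n|\le C\|f\|e^{-n/6}.\tag{3}$$

*Step 2: from the sample to all environments.* Let $f=G_i$ and $g=G_l$ with $i\ne l$. The covariance $D=U_{fg}-U_fU_g$ vanishes at every $\theta_u$. By (3), the truncation
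$$D_n=U_{fg}^n-U_f^nU_g^n$$
differs from $D$ by at most $\tau=Ce^{-n/6}$.

Although $\theta$ has $2d$ coordinates, $D_n$ is specified by only $q=3\binom{n+d}{d}$ real coefficients. Consider the sets $\{\theta\in K:D_n(\theta)^2>\tau^2\}$ as these coefficients range over $\mathbb R^q$. We use two published facts.

- If membership of each point is decided by one polynomial inequality of degree at most four in $q$ parameters, the class has VC dimension $O(q)$ (Goldberg and Jerrum, 1995).
- If a class has VC dimension at most $V\le M$ and $M\ge16$, then $M$ i.i.d. points miss some member of probability greater than $1/2$ with probability at most $2(2eM/V)^V2^{-M/4}$ (Blumer et al., 1989).

Take $n=\lfloor\kappa_0M^{1/d}\rfloor$ with $\kappa_0$ small. With probability at least $1-Ce^{-\kappa M}$, the sample meets every set of our class whose $\pi$-measure exceeds $1/2$. This event does not depend on $G$, and we work on it from now on.

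Since $|D_n|\le\tau$ at every sample point, $|D|\le2\tau$ on a set of $\pi$-measure at least $1/2$. This set has volume bounded below, because $\pi$ has bounded density. Lemma 4 gives
$$\sup_{K'}|D|\le Ce^{-\kappa n}.\tag{4}$$

*Step 3: assigning each $c_j$ to one output.* Every $U_f$ satisfies the heat equations $\partial_{s_j}U_f=\frac12\partial_{\mu_j}^2U_f$. Hence
$$\big(\partial_{s_j}-\tfrac12\partial_{\mu_j}^2\big)D=\partial_{\mu_j}U_f\cdot\partial_{\mu_j}U_g.\tag{5}$$
The two factors equal $U_{\partial_jf}$ and $U_{\partial_jg}$, and both are bounded by $C$ on $\Omega$. By (4) and Cauchy's estimate, their product has modulus at most $Ce^{-\kappa n}$ on $K$.

One factor therefore has modulus at most $Ce^{-\kappa n/2}$ on half of $K$. Apply Lemma 4 to that factor. We obtain a number $\sigma=Ce^{-\kappa n}$, the same for all $G,i,l,j$, such that one of the two factors is bounded by $\sigma$ on $K'$. So for each $j$ there is an index $i(j)$ with
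$$\sup_{K'}|U_{\partial_jG_i}|\le\sigma\qquad\text{for all }i\ne i(j).\tag{6}$$

*Step 4: returning to $G$.* Suppose $|U_\phi|\le\sigma$ on $K'$. Write $\alpha=2b+r$ with $r\in\{0,1\}^d$. The heat equations and Cauchy's estimate at $(\mu,s)=(0,\mathbf 1)$ give
$$|\phi_\alpha|=\frac{|\partial_\mu^\alpha U_\phi(0,\mathbf 1)|}{\sqrt{\alpha!}}
=\frac{2^{|b|}\,|\partial_s^b\partial_\mu^rU_\phi(0,\mathbf 1)|}{\sqrt{\alpha!}}
\le\frac{6^{|b|}\,b!}{\sqrt{\alpha!}}\,\sigma\le3^{|\alpha|}\sigma.$$
Also $(\partial_jf)_{\alpha-\mathbf e_j}=\sqrt{\alpha_j}f_\alpha$. So (6) implies $|(G_i)_\alpha|\le3^{|\alpha|}\sigma$ whenever $\alpha_j\ge1$ for some $j$ with $i(j)\ne i$.

Let $H_i=\mathbb E_\gamma[G_i\mid c_j:i(j)=i]$. The map $H$ is block-wise, and $G_i-H_i$ consists of exactly the Hermite terms just bounded. Moreover,
$$\sum_\alpha|\alpha|(G_i)_\alpha^2=\mathbb E_\gamma|\nabla G_i|^2\le1.$$
For every integer $\ell\ge1$ we conclude that
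$$\|G_i-H_i\|^2\le(\ell+1)^d9^\ell\sigma^2+1/\ell.$$
Take $\ell=\lfloor\kappa_1n\rfloor$ with $\kappa_1$ small. The right side is then at most $C/n\le CM^{-1/d}$. ∎

### A.3 Proof of Theorem 3

Apply Lemmas 1 and 2 to the distinct laws of $w=(c_{m+1},\dots,c_d)$, with $N$ as large as needed. Define $A$ by (1) with $\Psi=\Psi(w)$, and put $\delta=1/(3dN)$. In every environment, $\Psi\bmod2\pi$ is uniform given $c_1,\dots,c_m$ and $(Nc_j\bmod2\pi)_{m<j<d}$. Hence $A$ is independent of $(c_1,\dots,c_m)$.

*Step 1: trajectories.* Let $y_{1,0},\dots,y_{m,0}$ be independent with the standard logistic density $p_0$, and independent of $\mathbf c$. For integers $t\ge0$ set
$$y_{i,t}=y_{i,0}+a_{i,t}(\mathbf c),\qquad a_{i,t}(\mathbf c)=tc_i+\delta e^{-c_i^2}b_{i,t}(\mathbf c).$$
The only nonzero $b_{i,t}$ are
$$b_{i,2i-1}=A\quad(i\le m),\qquad b_{1,2j-1}=\tanh c_j\quad(m<j\le d).$$

*Step 2: an autonomous ODE.* Choose a smooth vector field on $\mathbb R$ that is positive on $(0,1)$ and zero elsewhere. Let $R_a$ be its flow at time $a$. Then $\omega(y)=R_y(1/2)$ is a diffeomorphism from $\mathbb R$ onto $(0,1)$, and $R_a(\omega(y))=\omega(y+a)$.

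Define a diffeomorphism $T_{i,\mathbf c}$ of $\mathbb R$ by
$$T_{i,\mathbf c}(2t+x)=2t+R_{a_{i,t}(\mathbf c)}(x),\qquad x\in[0,1],\quad t=1,2,\dots,$$
and let it be the identity elsewhere. It is jointly smooth in its argument and $\mathbf c$. Put
$$f_i(\mathbf z;\mathbf c)=2\,T_{i,\mathbf c}'\big(T_{i,\mathbf c}^{-1}(z_i)\big).$$
The flow of this field is conjugate to translation at speed two, so it exists for all times. Starting from $z_{i,0}=\omega(y_{i,0})$ gives
$$z_{i,t}=T_{i,\mathbf c}(z_{i,0}+2t)=2t+\omega(y_{i,t}).\tag{7}$$

*Step 3: injectivity and factorization.* The difference $\mathbf y_2-\mathbf y_0$ determines $c_1,\dots,c_m$. Then $y_{1,2j-1}$ determines $c_j$ for each $j>m$. This proves (H1).

Only one of the times $t-1,t$ is odd. So at most one of the $2m$ functions $b_{i,t-1},b_{i,t}$ is nonzero, and it is independent of $(\mathbf y_0,c_1,\dots,c_m)$. The pairs $(y_{i,t-1},y_{i,t})$, $i\le m$, are therefore mutually independent. By (7), this proves (H3).

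*Step 4: densities and variability.* Fix $i,t,u$, and write $x=y_{i,t-1}$ and $v=y_{i,t}-y_{i,t-1}$. Condition on $b_-=b_{i,t-1}$ and $b_+=b_{i,t}$. Then
$$v=c_i+\delta e^{-c_i^2}(b_+-b_-)$$
has a smooth inverse $c_i=c(v)$. The function $c(v)-v$ and its first three derivatives are $O(\delta e^{-v^2/2})$. Writing $p_{u,i}$ for the density of $c_i$, the conditional density of $(x,v)$ is
$$p_{u,i}(c(v))\,c'(v)\,p_0\big(x-(t-1)c(v)-\delta e^{-c(v)^2}b_-\big).$$
Averaging over the bounded variables $b_\pm$ gives a smooth positive density. This proves property 1.

The first three derivatives of $\log p_0$ are bounded, $\log p_{u,i}$ is quadratic, and $b_\pm=0$ for $t>2d$. So the conditional density equals
$$p_{u,i}(v)\,p_0(x-(t-1)v)\,e^{\varrho(x,v)},$$
where $\varrho$, $\partial_v\varrho$ and $\partial_v^2\varrho$ are $O(\delta e^{-v^2/3})$, uniformly in $x$, $t$ and $b_\pm$. The averaged density has the same form with the same bounds. The implied constants depend only on $d$ and on bounds for the means, the variances and their inverses.

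Let $\Delta=\eta_{it}(u)-\eta_{it}(u_0)$, viewed as a function of $v$. The factor $p_0$ and the Jacobian of (7) cancel in this difference, and the normalizing factors do not depend on $v$. Thus, uniformly in $x,v,t$,
$$\big(\partial_v\Delta-v\,\partial_v^2\Delta,\ \tfrac12\partial_v^2\Delta\big)=\lambda_i(u)-\lambda_i(u_0)+O(\delta),\tag{8}$$
where $\lambda_i$ is the $i$-th pair of natural parameters.

The left side of (8) is obtained from the first two $z_{i,t}$-derivatives of $\Delta$ by an invertible linear map that does not depend on $u$. By (H2), some $2m$ environments make the vectors $(\lambda_i(u_r)-\lambda_i(u_0))_{i\le m}$ linearly independent. For small $\delta$, (8) therefore gives (H4).

*Step 5: entanglement.* Let $\mathbf z\in Q_{2i-2}$, and write $z_i=2(2i-2)+\omega(y)$. Then
$$\mathcal F_i(\mathbf z;\mathbf c)=2(2i-1)+\omega\big(y+c_i+\delta e^{-c_i^2}A(\mathbf c)\big).$$
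Since $\omega$ is injective, Lemma 3 gives property 3.

The first transition is $\mathbf y_1=\mathbf y_0+G(\mathbf c)$ with
$$G=(c_1+\delta e^{-c_1^2}A,\ c_2,\dots,c_m).$$
This map is 2-Lipschitz, because $|\nabla(e^{-c_1^2}A)|\le1+2N+N\sqrt d\le3dN$. For block-wise $H$, either $H_1$ ignores a coordinate or $H_2$ is constant. Lemma 3 handles the first case, and $\|G_2-H_2\|\ge1$ in the second. Hence $\operatorname{Ent}(G)\ge\kappa\delta$.

*Step 6: random environments.* The determinant of the vectors in (H2) is a nonzero analytic function of $2d+1$ environments. So it exceeds some fixed positive number in modulus with probability at least $1/2$. Split the sample into groups of $2d+1$. With probability at least $1-Ce^{-\kappa M}$, some group has this property.

On that event, the bound on $\delta$ needed in Step 4 does not depend on $M$. By Lemma 1 with $k=d-m$, we may then take
$$N=C\big(M^{1/(d-m)}\log M\big)^{1/2}$$
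for all large $M$, with probability at least $1-C/M$. Step 5 gives the stated lower bound. ∎
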